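# Near-Optimal Computing Budget Allocation for Finding Simplest Good Designs at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several designs perform well enough, the simplest ones are preferred. Jia, Zhou, and Chen asked how to divide $T$ simulation replications among $k$ designs so as to find the $m$ simplest of the top $g$, or the best $m$ such designs. Their allocations maximize lower bounds on the probability of correct selection (PCS) as $T\to\infty$. We optimize the PCS itself in their model, which has independent Gaussian posteriors, known variances, and sample means held fixed during the allocation. First, for every fixed $\varepsilon>0$, we find a selected set and an integer allocation in a number of real operations polynomial in $k$, $T$, and the input length. At every budget the PCS is within $\varepsilon$ of the optimum. Whenever the optimal PCS is at least $1-1/e$, the exponent of the error probability is also within a factor $1-\varepsilon$ of the optimum. Second, we show that approximating the error probability itself within any constant factor is NP-hard. Third, for a given selected set, we derive explicit ratios that attain at least $1/3$ and $1/4$ of the optimal asymptotic rate in the two problems. The earlier ratios can lose a factor of order $k^2$.

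Keywords: **Simulation-based optimization, complexity preference, optimal computing budget allocation, approximation scheme.**

## I. Introduction

The performance of a man-made system can often be evaluated only by simulation, and performance is seldom the only concern. A sensor deployment that detects smoke quickly enough with a short sensing radius is more useful than a slightly faster one that drains its batteries. This leads to the problem of finding the simplest designs among those with top performance under a limited computing budget.

Budget allocation has been widely studied for finding the best designs. Chen et al. [1] developed optimal computing budget allocation (OCBA), which was extended to the top $m$ designs in [2]. Glynn and Juneja [3] derived the optimal large deviations rate of a static allocation, and Russo [4] studied the posterior rate of sequential procedures. Zhang et al. [5] studied rate-optimal sampling for the top $m$ designs. For that problem, Goldberger and Rudi [6] showed that a rule with one threshold attains half of the optimal rate. Finite-budget corrections for selecting the single best design were given in [7] and [8].

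Complexity preference with an ordinal notion of goodness was introduced by Jia, Zhou, and Chen [9], whose work is the closest to ours. Their Theorems 1 and 2 give the allocations OCBAmSGO and OCBAbSGO. Both come from lower bounds that require the whole observed top-$g$ set to be correct. A selection can be correct without this, and they left the use of that fact as an open problem. For general problems with several correct answers, Degenne and Koolen [10] expressed the optimal asymptotic sample complexity as a max-max-min problem. Qin and You [11] and Wang and You [12] developed sampling rules from such expressions. These results do not bound the loss at a given finite budget.

Three difficulties remain. First, the numbers of candidate sets and of ways in which a set can fail may both be exponential in $k$. Second, an asymptotic rate omits terms that grow with $k$ and can dominate at a moderate budget. Third, an additive approximation of the PCS says nothing about a small error probability.

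We make the following contributions in the model of [9]. Let PFS $=1-$ PCS, and let $PFS^*$ be its minimum over all selected sets and integer allocations. First, for each fixed $\varepsilon\in(0,1/2]$, our main result (Theorem 3) attains

$$\log\frac{PFS}{PFS^*}\le\varepsilon\max\Big\{1,\ \log\frac1{PFS^*}\Big\}$$

at every budget, in polynomially many real operations. Second, no polynomial-time algorithm can replace the right-hand side by a constant unless P = NP (Theorem 4). Third, we give OCBA-type ratios within a universal factor of the optimal rate for a given selected set (Theorem 2), and show that the ratios of [9] have no such guarantee. The rate formula that we need (Theorem 1) applies the known approach of [3], [4], and [10] to this problem.

Section II formulates the problems, Section III proves the results, Section IV compares the allocations on examples, and Section V concludes.

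## II. Problem Formulation

### A. Definitions of mSG and bSG

Let $\Theta=\{1,\dots,k\}$ be the set of designs, and let $1\le m\le g<k$. Design $i$ has a known complexity $C_i$ and an unknown performance $J_i$, where smaller is better. Let $G$ be the set of the $g$ best designs.

Following [9], a set $S$ of $m$ designs is an *mSG* if $S\subset G$ and no design in $G\setminus S$ is simpler than a design in $S$. It is a *bSG* if, in addition, no design outside $S$ is better than an equally complex design in $S$.

For any $S$ with $|S|=m$, let $c=\max_{i\in S}C_i$ and

$$R=\{i\in S:C_i=c\},\qquad N=\{i\notin S:C_i<c\},\qquad F=\Theta\setminus(S\cup N).$$

Let $W=\{i\notin S:C_i=c\}\subset F$ when a bSG is sought, and $W=\varnothing$ when an mSG is sought. Put $f=|F|$ and $h=g-m$. We call $(c,|R|)$ the *type* of $S$. The type determines the sizes of all these sets.

The set $S$ is an mSG exactly when $S\subset G$ and $N\cap G=\varnothing$. This is impossible if $f<h$, so we consider only sets with $f\ge h$.

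### B. Definitions of Probabilities of Correct Selection

We use the Bayesian model of [9].

*Assumption 1:* With $n_i$ replications of design $i$, the posterior performances are independent and $\tilde J_i\sim\mathcal N(\bar J_i,\sigma_i^2/n_i)$, where $\sigma_i>0$ is known. The sample means $\bar J_i$ are held fixed while $n$ is optimized.

Let $PCS(S,n)$ be the probability that $S$ is an mSG under $\tilde J$ (problem P1), or a bSG (problem P2). Put $L(S,n)=-\log PFS(S,n)$. Given integers $n_0\ge1$ and $T\ge kn_0$, both problems read

$$L^*=\max_{S,n}L(S,n)\quad\text{s.t.}\quad\sum_in_i=T,\quad n_i\in\{n_0,n_0+1,\dots\}.\tag{1}$$

In [9] the set $S$ is prescribed. Our results cover that version as well.

Let $X$ and $X'$ be the maxima of $\tilde J_i$ over $S$ and $R$. Let $Y$ and $Y'$ be the minima over $N$ and $W$. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. Let $V$ and $U$ be the $h$th and $(h+1)$th smallest values in $F$, with $V=-\infty$ if $h=0$ and $U=+\infty$ if $h=f$.

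The set $S$ is an mSG exactly when $G$ consists of $S$ and the $h$ best designs of $F$. Hence, almost surely,

$$S\text{ is correct}\iff X<U,\quad V<Y,\quad X<Y,\quad X'<Y'.\tag{2}$$

The $e$th comparison in (2) has the form $A_e<B_e$. Here $A_e$ is the $a_e$th largest value in a group $\mathcal A_e$, and $B_e$ is the $b_e$th smallest value in a disjoint group $\mathcal B_e$.

| $e$ | $\mathcal A_e$ | $a_e$ | $\mathcal B_e$ | $b_e$ | Active when |
|---|---|---|---|---|---|
| 1 | $S$ | $1$ | $F$ | $h+1$ | $f>h$ |
| 2 | $F$ | $f-h+1$ | $N$ | $1$ | $h\ge1$, $N\ne\varnothing$ |
| 3 | $S$ | $1$ | $N$ | $1$ | $N\ne\varnothing$ |
| 4 | $R$ | $1$ | $W$ | $1$ | $W\ne\varnothing$ |

An inactive comparison always holds, so from now on $e$ ranges over the active ones. Since $g<k$, comparison 1 or 3 is active.

## III. Main Results

We derive the optimal rate in subsection III-A and the explicit ratios in III-B. Subsections III-C and III-D treat finite budgets.

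### A. The Optimal Rate

For real $n\ge0$, define

$$u_i^+(x)=\frac{n_i(x-\bar J_i)_+^2}{2\sigma_i^2},\qquad u_i^-(x)=\frac{n_i(\bar J_i-x)_+^2}{2\sigma_i^2}.$$

Let $\varphi_e(x)$ be the sum of the $a_e$ smallest $u_i^+(x)$ in $\mathcal A_e$. Let $\psi_e(x)$ be the sum of the $b_e$ smallest $u_i^-(x)$ in $\mathcal B_e$. Then $\varphi_e$ is nondecreasing and $\psi_e$ is nonincreasing. Put

$$I(S,n)=\min_e\min_x\{\varphi_e(x)+\psi_e(x)\}.\tag{3}$$

As a minimum of linear functions of $n$, $I$ is concave and positively homogeneous in $n$. It is continuous in $(n,\bar J)$, because $x$ can be restricted to any compact interval containing all the means. The orderings of the $u_i^\pm(x)$ change at $O(k^2)$ points, so evaluating (3) requires minimizing only $O(k^2)$ quadratics.

Up to a null set, the failure event is a union of at most $2^{k+2}$ closed convex cones

$$\Big\{y:\ \min_{i\in\mathcal A}y_i\ge\max_{j\in\mathcal B}y_j\Big\},\qquad\mathcal A\subset\mathcal A_e,\ |\mathcal A|=a_e,\quad\mathcal B\subset\mathcal B_e,\ |\mathcal B|=b_e.$$

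In the norm $\|y\|_n^2=\sum_in_iy_i^2/\sigma_i^2$, the distance from $\bar J$ to this union is $\sqrt{2I}$. By the Gaussian bound for a separating half-space, each cone has probability at most $\exp(-I)$.

For the other direction, take $x,\mathcal A,\mathcal B$ attaining (3). Failure occurs if $\tilde J_i>\max(x,\bar J_i)$ on $\mathcal A$ and $\tilde J_i<\min(x,\bar J_i)$ on $\mathcal B$. This event has probability $\prod\Phi(-z_i)$, where $\Phi$ is the standard Gaussian distribution function, $z_i\ge0$, and $\sum z_i^2=2I$. The standard inequality $\Phi(-z)\ge\exp(-z^2/2)/(\sqrt{2\pi}(1+z))$ now gives

$$I-(k+2)\log2\ \le\ L\ \le\ I+k\log\big(\sqrt{2\pi}(1+\sqrt{2I})\big).\tag{4}$$

Let $\Gamma(S)=\max_\alpha I(S,\alpha)$ over probability vectors $\alpha$, and let $\Gamma^*=\max_S\Gamma(S)$. By (4), these are the optimal rates.

We next let the sample means vary. Suppose that the replications of design $i$ are read from an i.i.d. sequence with mean $J_i$. Write $I_J$ and $\Gamma_J^*$ for the quantities computed at $J$. By the strong law, $\|\bar J-J\|_n^2=o(T)$ almost surely, uniformly over all allocations. Distance to a set is 1-Lipschitz, so (4) gives

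$$L(S,n)=I_J(S,n)+o(T)\le T\Gamma_J^*+o(T),$$

uniformly in $S$ and $n$.

Consider a two-stage procedure that takes $\lfloor\sqrt T\rfloor$ pilot replications of each design, and then follows a maximizer $(S,\alpha)$ of $I$ at the pilot means. These means converge to $J$, so uniform continuity gives $I_J(S,n)/T\to\Gamma_J^*$. We have proved the following.

**Theorem 1:** Under Assumption 1, (4) holds for P1 and P2. For a fixed instance, $L(S,n)/T\to I(S,\alpha)$ whenever $T\to\infty$ and $n/T\to\alpha$, and $L^*/T\to\Gamma^*$. If $L$ is instead evaluated at the final sample means of any sequential procedure that samples every design, then $\limsup L/T\le\Gamma_J^*$ almost surely. The two-stage procedure attains this bound.

### B. Explicit Allocation Ratios

Suppose that the $\bar J_i$ are distinct and that $S$ is correct when the performances equal $\bar J$. Then $\Gamma(S)>0$. Put

$$\rho_i(\tau)=\frac{\sigma_i^2}{(\bar J_i-\tau)^2},$$

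which is the ratio used in [2] and [9]. Choose thresholds such that

$$\max_S\bar J_i<\tau_1\le\tau_2<\min_N\bar J_i,\qquad\max_R\bar J_i<\tau_3<\min_W\bar J_i,\qquad\tau_3\le\tau_1.\tag{5}$$

We take $\tau_2=\tau_1$ if $N=\varnothing$, and $\tau_3=\tau_1$ if $W=\varnothing$. Also choose two *pools*

$$\begin{aligned}F_1&\subset\{i\in F:\bar J_i>\tau_1\},&s_1&=|F_1|-f+h+1\ge1,\\F_2&\subset\{i\in F:\bar J_i<\tau_2\},&s_2&=|F_2|-h+1\ge1.\end{aligned}\tag{6}$$

Pool $F_e$ and its term below are omitted if comparison $e$ is inactive. Define

$$v_i=\begin{cases}\rho_i(\tau_1),&i\in S\setminus R,\\\rho_i(\tau_3),&i\in R,\\\rho_i(\tau_2),&i\in N,\\\mathbf 1_{F_1}(i)\dfrac{\rho_i(\tau_1)}{s_1}+\mathbf 1_{F_2}(i)\dfrac{\rho_i(\tau_2)}{s_2}+\mathbf 1_W(i)\rho_i(\tau_3),&i\in F,\end{cases}\tag{7}$$

where terms with a zero indicator are omitted. Let $H=\sum_iv_i$. The divisors $s_1$ and $s_2$ reflect that many designs of a pool must cross a threshold together to cause an error.

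We first bound $I(S,v)$ from below. Any $h+1$ designs of $F$ include at least $s_1$ members of $F_1$. Any $f-h+1$ designs of $F$ include at least $s_2$ members of $F_2$. Hence, for $n=v$, both $\varphi_e$ and $\psi_e$ are at least $1/2$ at a common point. This point is $\tau_1$ for $e=1,3$, $\tau_2$ for $e=2$, and $\tau_3$ for $e=4$. By monotonicity, $\varphi_e+\psi_e\ge1/2$ everywhere, so

$$I(S,v/H)\ge\frac1{2H}.\tag{8}$$

We now show that $H$ can be made small. Let $\kappa=3$ for P1 and $\kappa=4$ for P2. Scale a rate-optimal allocation to a real vector $n$ with $I(S,n)=\kappa/2$, so that $\sum_in_i=\kappa/(2\Gamma(S))$. We have $n_i>0$ on $S\cup N$, since otherwise (3) would vanish. Define the thresholds by

$$\min_Su_i^+(\tau_1)=\min_Nu_i^-(\tau_2)=\min_Ru_i^+(\tau_3)=\tfrac12,$$

subject to the conventions after (5). Then $\tau_3\le\tau_1$, and $v_i\le n_i$ on $S\cup N$. For the active comparisons, (3) gives

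$$\psi_1(\tau_1),\quad\varphi_2(\tau_2),\quad\psi_3(\tau_1),\quad\psi_4(\tau_3)\ \ge\ \frac{\kappa-1}2.\tag{9}$$

The third bound implies $\tau_1<\tau_2$ when $N\ne\varnothing$. The fourth implies $\tau_3<\min_W\bar J_i$ and $\rho_i(\tau_3)\le n_i/(\kappa-1)$ on $W$. Thus (5) holds.

To construct $F_1$, let $y_i=2u_i^-(\tau_1)/(\kappa-1)$ and $F(t)=\{i\in F:y_i>t\}$ for $t\ge0$. By (9), the sum of the $h+1$ smallest $y_i$ in $F$ satisfies

$$\int_0^\infty\big(|F(t)|-f+h+1\big)_+\,dt\ge1.$$

On the other hand,

$$\int_0^\infty\sum_{i\in F(t)}\rho_i(\tau_1)\,dt=\sum_{i\in F(0)}\rho_i(\tau_1)y_i\le\sum_{i\in F}\frac{n_i}{\kappa-1}.$$

Comparing the integrals, some $F(t)$ is a valid pool $F_1$ whose total contribution to $H$ is at most $\sum_Fn_i/(\kappa-1)$. The same argument applied to $\varphi_2(\tau_2)$ gives $F_2$.

At most $\kappa-1$ of the three terms in the last line of (7) are present. Hence $\sum_Fv_i\le\sum_Fn_i$, and

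$$H\le\frac{\kappa}{2\Gamma(S)}.\tag{10}$$

The minimum of $H$ is attained. Indeed, there are finitely many pools, the thresholds are bounded, and $H\to\infty$ when a strict inequality in (5) or (6) becomes tight. Equations (8) and (10) yield the next theorem.

**Theorem 2:** Under Assumption 1, let the $\bar J_i$ be distinct and let $S$ be correct for $\bar J$. If the thresholds and pools minimize $H$, then the proportions $\alpha_i=v_i/H$ have rate at least $\Gamma(S)/3$ in P1 and at least $\Gamma(S)/4$ in P2.

**Algorithm 1** Pooled allocation

- Step 0: Simulate each design $n_0$ times and take an observed mSG or bSG $S$.
- Step 1: For given thresholds, sort the eligible designs of each pool by $\rho_i$. Choose the valid initial segment that contributes least to $H$.
- Step 2: Minimize $H$ over the at most three thresholds.
- Step 3: Allocate the remaining budget in proportion to (7).

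### C. Near-Optimal Allocation at Every Budget

The error terms in (4) grow with $k$, so (4) does not solve (1) at a given budget. We construct two families of upper bounds on PFS whose accuracy does not depend on $k$. The first is accurate when $L^*$ is large, and the second when $L^*$ is bounded.

Fix $0<\varepsilon\le1/2$ and put

$$D=\lceil16/\varepsilon\rceil,\qquad\eta=1/D,\qquad L_0=D\log(16D^3).$$

Let $(S^*,n^*)$ be an optimal solution of (1).

*1) Representatives.* Fix a type $(c,r)$. Each design makes a local choice: its value of $n_i$ and, if $C_i\le c$, whether it joins $S$. This determines its posterior and the groups to which it belongs. Suppose that each local choice has a *score*, which is a vector of nonnegative integers.

Process the designs one at a time. Keep one partial solution for each state, where the state records

- the numbers of selected designs with $C_i<c$ and with $C_i=c$,
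- the number of replications used, and
- the total score.

Partial solutions with the same state have the same completions. Therefore, for every feasible solution of type $(c,r)$, this dynamic program finds a feasible *representative* of the same type and total score.

Guessing a coarse description of the optimum and then matching it is a standard device in stochastic optimization; see [13], [14], and [15]. Here the description must also preserve the exponent of a very small probability.

*2) A grid of thresholds.* For $\gamma>0$ and $0<\beta<1$, define a grid $\mathcal X(\gamma,\beta)$ as follows. It contains $\pm\infty$ and every $x$ at which $\Pr\{\tilde J_i>x\}$ or $\Pr\{\tilde J_i<x\}$ equals $\exp(-j\gamma)$, for some design $i$, some $n_0\le n_i\le T$, and some integer $1\le j\le\lceil\gamma^{-1}\log(1/\beta)\rceil$.

**Lemma 1:** Let $A$ be an order statistic of a group of designs under a feasible allocation. Suppose that $\Pr\{A>y\}=p\in(0,1)$, and let $x$ be the largest grid point with $x\le y$. Then

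$$p\le\Pr\{A>x\}\le\exp(k\gamma)\,p+k\beta.$$

The symmetric statement holds for lower tails.

*Proof:* There is no grid point in $(x,y]$. So each design satisfies either $\Pr\{\tilde J_i>x\}\le\beta$ or $\Pr\{\tilde J_i>y\mid\tilde J_i>x\}\ge\exp(-\gamma)$. With probability at least $\Pr\{A>x\}-k\beta$, designs of the second kind alone make $A>x$. Given which of them exceed $x$, they all exceed $y$ with probability at least $\exp(-k\gamma)$. Thus $p\ge\exp(-k\gamma)(\Pr\{A>x\}-k\beta)$. ∎

*3) Case 1: $L^*\ge L_0$.* For each $e$, take thresholds $x_{e,1}\le\dots\le x_{e,D}$, and put $x_{e,0}=-\infty$ and $x_{e,D+1}=+\infty$. Split the event $A_e>B_e$ according to the interval containing $A_e$. Since $A_e$ and $B_e$ are independent,

$$PFS\le E_1\equiv\sum_e\sum_{l=0}^D\Pr\{A_e>x_{e,l}\}\Pr\{B_e\le x_{e,l+1}\}.\tag{11}$$

Each factor has the form $\Pr\{Z\ge a\}$, where $Z$ is a sum of at most $k$ independent indicators and $a$ is determined by the type. The following elementary converse to the Chernoff bound lets one number control such a factor.

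**Lemma 2:** Let $Z$ be a finite sum of independent indicators, let $a\ge1$ be an integer, and suppose that $\Pr\{Z\ge a\}\le\exp(-t)$ with $t\ge0$. Then some $\lambda\in[0,t]$ satisfies

$$\mathbb E\exp(\lambda(Z-a))\le\eta^{-1}\exp(-(1-\eta)t).$$

*Proof:* Let $\pi_j=\Pr\{Z\ge j\}$. If $t=0$ or $\pi_a=0$, take $\lambda=t$. Otherwise put $t_0=-\log\pi_a\ge t$ and $\lambda_0=\log(\pi_{a-1}/\pi_a)\le t_0$.

The sequence $\pi$ is the convolution of $\mathbf 1\{j\le0\}$ with Bernoulli distributions. Convolution preserves log-concavity of sequences without internal zeros [16], so $\pi$ is log-concave. Hence

$$\pi_j\le\exp(-t_0-\lambda_0(j-a))\quad\text{for all integers }j.$$

Taking $j=0$ shows that $\lambda_0>0$. It follows that $\xi=\exp(\lambda_0(Z-a))$ satisfies $\Pr\{\xi\ge y\}\le\min\{1,\exp(-t_0)/y\}$ for all $y>0$. Integration gives $\mathbb E\xi^{1-\eta}\le\eta^{-1}\exp(-(1-\eta)t_0)$. Take $\lambda=(1-\eta)\lambda_0t/t_0$ and apply Jensen's inequality with the power $t/t_0\le1$. ∎

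Let $\Lambda$ be the power of two with $\Lambda/2<L^*\le\Lambda$. Use the grid with

$$\gamma=\eta\Lambda/k,\qquad\beta=\exp(-\Lambda)/k.\tag{12}$$

It has $O(Dk^2T\log(2k))$ points. Under $(S^*,n^*)$, choose $x_{e,l}$ by applying Lemma 1 to $A_e$ with $p=\exp(-l\eta L^*)$, for $1\le l\le D$. Since $k\beta\le p$,

$$\exp(-l\eta L^*)\le\Pr\{A_e>x_{e,l}\}\le2\exp(\eta\Lambda-l\eta L^*).$$

The event $B_e\le x<A_e$ implies failure, so $\Pr\{A_e>x\}\Pr\{B_e\le x\}\le\exp(-L^*)$ for every $x$. Consequently the two factors of the $l$th term in (11) are at most $\exp(-t_l)$ and $\exp(-t_l')$, where

$$t_l=(l\eta L^*-\eta\Lambda-\log2)_+,\qquad t_l'=(L^*-(l+1)\eta L^*)_+.$$

This includes $l=0$ and $l=D$, since $t_0=t_D'=0$. Both numbers lie in $[0,\Lambda]$, and

$$t_l+t_l'\ge L^*-\eta L^*-\eta\Lambda-\log2.\tag{13}$$

For each factor, take $\lambda$ from Lemma 2 and round it down to a multiple of $\gamma$. There are at most $kD+1$ possible values. Since $|Z-a|\le k$, rounding changes $\log\mathbb E\exp(\lambda(Z-a))$ by at most $k\gamma=\eta\Lambda$.

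Give design $i$ one score coordinate for each factor, namely

$$\big\lceil\gamma^{-1}\log(1-p_i+p_i\exp\lambda)\big\rceil\in\{0,\dots,kD\}.\tag{14}$$

Here $p_i$ is the probability of its indicator in $Z$, and $p_i=0$ if it is outside the group. This depends only on its local choice. Two solutions with the same total score have values of $\log\mathbb E\exp(\lambda Z)$ within $k\gamma=\eta\Lambda$ of each other.

Now apply Markov's inequality to the representative of $(S^*,n^*)$. A factor that was bounded by $\exp(-t)$ becomes at most $D\exp(-(1-\eta)t+2\eta\Lambda)$. By (13) and $\Lambda<2L^*$, each term of (11) is at most

$$2D^2\exp(-L^*+2\eta L^*+5\eta\Lambda)\le2D^2\exp(-(1-12\eta)L^*).$$

There are at most $4(D+1)\le8D$ terms, and $16D^3\le\exp(\eta L^*)$. Thus the representative satisfies

$$E_1\le\exp(-(1-13\eta)L^*).\tag{15}$$

*4) Case 2: $L^*<L_0$.* A union bound loses too much in this case, so we treat the four comparisons jointly. Put

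$$\omega=\eta\exp(-L_0)\le\eta\,PFS^*,\qquad D'=\lceil D\log(1/\omega)\rceil.$$

Let $X''$ be the maximum over $S\setminus R$, so that $X=\max(X',X'')$. The variables $X'$, $X''$, $Y$, and $(\tilde J_i)_{i\in F}$ are independent.

Take $\mathcal T\subset\mathcal X(\eta/k,\omega/k)$ with $\pm\infty\in\mathcal T$ and $|\mathcal T|\le3D'+2$. Round $X'$ and $X''$ up to $\mathcal T$, and round $Y$ down to $\mathcal T$. Denote the rounded variables by hats. Let $E_2$ be the probability that (2) fails after rounding. Rounding can only create failures, so $PFS\le E_2$.

We first choose $\mathcal T$ so that this bound is accurate at $(S^*,n^*)$. Apply Lemma 1 with $p=\exp(-l\eta)$, $1\le l\le D'$, to the upper tails of $X'$ and $X''$ and to the lower tail of $Y$. A variable whose group is empty is unchanged by rounding and is skipped. Let $\mathcal T$ consist of the resulting points and $\pm\infty$.

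For $A=X'$ or $X''$, the tail at its $l$th point lies between $\exp(-l\eta)$ and $\exp(\eta-l\eta)+\omega$. At its last point the tail is at most $3\omega$. Hence any consecutive points $x<x^+$ of $\mathcal T$ satisfy

$$\Pr\{A>x\}\le\exp(2\eta)\Pr\{A>x^+\}+3\omega.\tag{16}$$

With all other variables fixed, the values of $A$ that cause failure form an upper interval of the extended real line. If this interval is empty or is the whole line, rounding has no effect. Otherwise let $x^+$ be its smallest point in $\mathcal T$, and let $x$ be the preceding point of $\mathcal T$. The conditional failure probability is at least $\Pr\{A>x^+\}$ before rounding and equals $\Pr\{A>x\}$ afterwards. The argument for $Y$ is symmetric. Applying (16) to the three variables in turn gives

$$E_2(S^*,n^*)\le\exp(6\eta)(PFS^*+9\omega).\tag{17}$$

We next find scores that control $E_2$. Let $Z(x)=|\{i\in F:\tilde J_i\le x\}|$. For $x<y$, the event $\{x<U,\ V<y\}$ is almost surely $\{Z(x)\le h\le Z(y)\}$. Moreover, $Z(y)<h$ implies $Z(x)\le h$. Therefore

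$$\begin{aligned}1-E_2=\sum&\Pr\{\hat X'=x'\}\Pr\{\hat X''=x''\}\Pr\{\hat Y=y\}\Pr\{Y'>x'\}\\&\times\Big[\Pr\{Z(x)\le h\mid Y'>x'\}-\Pr\{Z(y)<h\mid Y'>x'\}\Big],\end{aligned}\tag{18}$$

where the sum is over $x',x'',y\in\mathcal T$ with $x\equiv\max(x',x'')<y$.

Conditioning on $Y'>x'$ truncates each posterior in $W$ separately, so it preserves independence. Also, an event such as $\hat X'\le x'$ says that the number of designs in $R$ above $x'$ is zero. Thus each of the five factors in (18) lies in $[0,1]$, and is either a probability concerning one sum of independent indicators or a difference of two such probabilities.

There are $O(|\mathcal T|^2)$ such sums. In each of them, the probability of the $i$th indicator depends only on the local choice of design $i$. Put

$$\omega'=\frac{\omega}{10(3D'+2)^3}.$$

If two solutions of the same type give every sum distributions within total variation distance $\omega'$, then their values of $E_2$ differ by at most $10|\mathcal T|^3\omega'\le\omega$.

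To arrange this, we use the moment profiles of Daskalakis and Papadimitriou. Their result, which builds on an expansion of Roos, is as follows.

**Lemma 3** ([17, Theorem 3]): Let $p,q\in[0,1/2]^\nu$ and $1\le d\le\nu$. If $\sum_ip_i^j=\sum_iq_i^j$ for $j=1,\dots,d$, then the sums of independent indicators with means $p$ and $q$ are within total variation distance $13(d+1)^{1/4}2^{-(d+1)/2}$.

The condition $d\le\nu$ can always be met by appending zeros. Let $K=\lceil4k/\omega'\rceil$, and choose $d=O(\log(1/\omega'))$ so that the bound in Lemma 3 is at most $\omega'/4$.

Round each indicator probability down to a multiple $\hat p_i$ of $1/K$. This changes the distribution of a sum by at most $\omega'/4$. For each sum, give design $i$ the following $2d+1$ score coordinates:

$$\mathbf 1\{\hat p_i>\tfrac12\},\qquad(K\hat p_i)^j\,\mathbf 1\{\hat p_i\le\tfrac12\},\qquad(K-K\hat p_i)^j\,\mathbf 1\{\hat p_i>\tfrac12\},\qquad1\le j\le d.\tag{19}$$

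Suppose that two solutions have the same total score. They then have the same number of indicators with $\hat p_i>1/2$. Apply Lemma 3 once to the complements of these indicators and once to the remaining indicators. Together with the two rounding errors, the total variation distance is at most $\omega'$. By (17), the representative of $(S^*,n^*)$ therefore satisfies

$$E_2\le\exp(6\eta)(PFS^*+10\omega)\le\exp(16\eta)\,PFS^*.\tag{20}$$

*5) The algorithm.* We do not know which case holds or which parameters are needed, so we try them all. Every value of $E_1$ or $E_2$ is a valid upper bound on the PFS of its own solution. By (15) and (20), the solution with the smallest bound has $L\ge L^*-\varepsilon\max\{1,L^*\}$.

We count each arithmetic operation, comparison, rounding, and evaluation of $\exp$, $\log$, $\Phi$, or $\Phi^{-1}$ as one real operation. Let $\Delta=(\max_i\bar J_i-\min_i\bar J_i)/\min_i\sigma_i$. Since $I\le T\Delta^2/2$, (4) gives an explicit bound $L_{\max}\ge L^*$. Only $O(\log(kT(2+\Delta)))$ values of $\Lambda$ are therefore needed.

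The numbers of thresholds, parameters $\lambda$, and score coordinates are polynomial in $D$, as are $d$ and $\log(1/\omega')$. Each threshold, parameter, and coordinate of a total score takes at most $(kT)^{\mathrm{poly}(D)}$ values. Finally, (11) and (18) are evaluated by convolving Bernoulli distributions. The total is $(kT)^{\mathrm{poly}(1/\varepsilon)}\log(2+\Delta)$ operations.

The guarantee also controls the PCS additively. If $L^*\le1$, then $PFS-PFS^*\le1-\exp(-\varepsilon)\le\varepsilon$. If $L^*>1$, then $PFS-PFS^*\le\varepsilon L^*\exp(-L^*/2)\le\varepsilon$. If $S$ is prescribed, we restrict the local choices and the proof is unchanged. This proves our main result.

**Theorem 3:** Under Assumption 1, consider P1 or P2 with any $1\le m\le g<k$, any complexities, means, and positive variances, and any budget $T\ge kn_0$. For $0<\varepsilon\le1/2$, Algorithm 2 uses $(kT)^{\mathrm{poly}(1/\varepsilon)}\log(2+\Delta)$ real operations and returns a feasible $(S,n)$ with

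$$L(S,n)\ge L^*-\varepsilon\max\{1,L^*\}.$$

In particular, its PCS is within $\varepsilon$ of the maximum, and $PFS(S,n)\le(PFS^*)^{1-\varepsilon}$ whenever $PFS^*\le1/e$. The same holds when $S$ is prescribed and only $n$ is optimized.

**Algorithm 2** Finite-budget allocation for mSG and bSG

- Step 0: Compute $D$, $D'$, and $L_{\max}$. Perform Steps 1 and 2 for every type.
- Step 1: Enumerate the powers of two $1\le\Lambda\le2L_{\max}$, the thresholds $x_{e,l}$ in the grid (12), and one $\lambda\in\gamma\mathbb Z\cap[0,\Lambda]$ per factor. Find the representatives for the scores (14), and record each with its bound $E_1$.
- Step 2: Enumerate the sets $\mathcal T$. Find the representatives for the scores (19), and record each with its bound $E_2$.
- Step 3: Return a recorded solution with the smallest bound.

### D. Hardness of a Constant-Factor Approximation

We now show that some loss in the exponent is unavoidable. We reduce from exact cover by 3-sets, which is NP-complete [18]. An instance consists of $k-1\ge\max\{q,2\}$ distinct triples in $\{0,\dots,3q-1\}$, and asks whether $q$ of them cover this set.

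We start with the usual encoding of sets by digits. Let $d_j$ be the sum of $(q+1)^l$ over the elements $l$ of triple $j$. Put

$$d_0=\sum_{l=0}^{3q-1}(q+1)^l,\qquad M=(q+1)d_0,\qquad w_j=M+d_j\quad(1\le j<k).$$

For nonnegative integers $z_j$, the equation $\sum_jz_jw_j=qM+d_0$ forces $\sum_jz_j=q$, because

$$(q-1)(M+d_0)<qM+d_0<(q+1)M.$$

No carries then occur in $\sum_jz_jd_j$ in base $q+1$. So the equation holds exactly when $z$ describes an exact cover.

Put

$$T=2(k-1+q),\qquad\Omega=\sum_jw_j+qM+d_0,\qquad b_k=\Omega/T,\qquad b_j=w_j-b_k\quad(j<k).$$

Since $\Omega<TM$, every $b_i$ lies in $(0,2M)$. Take $m=n_0=1$ and $g=k-1$. For a scale $\zeta>0$, define

$$C_k=1,\quad\bar J_k=-1/b_k;\qquad C_j=2,\quad\bar J_j=1/b_j\quad(j<k);\qquad\sigma_i=\zeta/b_i.$$

Every set other than $\{k\}$ is incorrect for $\bar J$, and so has $I=0$. For $S=\{k\}$, only comparison 1 is active in either problem, and

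$$2\zeta^2I=\min_x\Big\{n_k(1+b_kx)_+^2+\sum_{j<k}n_j(1-b_jx)_+^2\Big\}.$$

The function in braces is convex. At $x=0$ it has value $T$ and derivative $2\delta$, where

$$\delta=n_kb_k-\sum_{j<k}n_jb_j=\Omega-\sum_{j<k}n_jw_j$$

is an integer. We have $\delta=0$ exactly when $z_j=n_j-1$ describes an exact cover. Every exact cover gives such a feasible allocation, with $n_k=k-1+q$. In that case $2\zeta^2I=T$.

If $\delta\ne0$, dropping the positive parts gives

$$2\zeta^2I\le T-\frac{\delta^2}{\sum_in_ib_i^2}\le T-\frac1{4M^2T}.$$

By (4), the value of $L$ at a solution that describes a cover exceeds its value at every solution that does not by at least

$$\frac1{8M^2T\zeta^2}-(k+2)\log2-k\log\big(\sqrt{2\pi}(1+\sqrt T/\zeta)\big).$$

An integer $1/\zeta$ with polynomially many digits makes this larger than any prescribed constant. If a cover exists, any solution whose PFS is within the corresponding factor of $PFS^*$ must then describe one.

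**Theorem 4:** Under Assumption 1, for every constant $\chi\ge1$, it is NP-hard to find a feasible solution of P1 or P2 with $PFS\le\chi\,PFS^*$. This holds for rational data with $m=1$, two complexity classes, and $T\le4k$, whether or not $S$ is prescribed.

## IV. Numerical Results

We compare (7) with the ratios of [9] on two examples. All values are calculated from (3), without simulation. In both examples $N=W=\varnothing$, so P1 and P2 coincide for the selected set. No design needs to be separated from $S$ within its class, so we set the two boundaries of [9] equal. Both of their rules then give $\alpha_i\propto\rho_i(\mu_1)$, where $\mu_1$ lies between the $g$th and $(g+1)$th smallest means.

### A. An Academic Example

Consider the neutral problem of [9] in which simpler is better. Here $k=10$, $g=3$, $m=2$, and $\bar J_i=i-1$. The classes are consecutive pairs, the variance $\sigma^2$ is common, and $S=\{1,2\}$. We report rates in units of $\sigma^{-2}$.

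At the midpoint $\mu_1=2.5$, the weights $\rho_i(\mu_1)$ sum to $9.3966$. Designs 1, 3, and 4 give $2I\le18/13$ for these weights. The rate is therefore below $0.074$.

Now take $\tau_1=2$ and $F_1=\{4,\dots,10\}$, so that $s_1=1$. Then

$$v=\big(\tfrac14,1,0,1,\tfrac14,\tfrac19,\dots,\tfrac1{49}\big),\qquad H=2.7618.$$

The minimum in (3) is attained by designs 2, 3, and 10, with $2I=64/50$. The rate exceeds $0.231$.

*Remark 1.* The rate is more than tripled, although the threshold has not been optimized. Design 3 receives over 42% of the budget under the ratios of [9] and a vanishing share under (7). The selection can be correct whether or not design 3 is good.

### B. A Large Design Space

Let $k=8t$, $g=4t$, $m=1$, $\bar J_i=C_i=i$, and $\sigma_i=1$, where $t$ is a positive integer. Then $S=\{1\}$.

For any $\mu_1\in(g,g+1)$, we have $\rho_g(\mu_1)+\rho_{g+1}(\mu_1)\ge8$. The ratios of [9] thus give $\alpha_1\le1/(8(g-1)^2)$. Since $\psi_1(g+1)=0$, their rate is at most

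$$\frac{\alpha_1g^2}2\le\frac{g^2}{16(g-1)^2}\le\frac19.$$

Now take $\tau_1=t+1$ and $F_1=\{2t+1,\dots,8t\}$, so that $s_1=2t+1$. Then

$$H\le\frac1{t^2}+\frac1{2t+1}\sum_{j\ge t}\frac1{j^2}\le\frac2{t^2}.$$

By (8), the pooled ratios have rate at least $t^2/4=k^2/256$.

*Remark 2.* The two rates differ by a factor greater than $k^2/29$. Hence the optimality stated in Theorems 1 and 2 of [9] must be read as concerning the lower bounds from which they are derived. It does not hold for the PCS itself, even up to a constant factor in the rate.

## V. Conclusion

We have studied the two allocation problems of Jia, Zhou, and Chen with the exact PCS as the objective. In their Gaussian model, the selected set and the allocation can be optimized together at every budget, to any fixed accuracy in the sense of Theorem 3, in polynomially many real operations. A constant-factor approximation of the error probability is NP-hard. For a given selected set, pooled ratios with at most three thresholds attain a universal fraction of the optimal rate.

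The polynomial in Theorem 3 has high degree, so Algorithm 1 is the more practical method. We do not know whether a scheme polynomial in $1/\varepsilon$ exists, or whether the constants in Theorem 2 are sharp. The finite-budget guarantee holds the sample means fixed, as in [9], and the sequential statement in Theorem 1 concerns the posterior error. Bounding the frequentist error of sequential versions remains a topic for further work.
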